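# The Price of Conditioning in Multi-fidelity Gaussian Process Bandit Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

MF-GP-UCB maximises an expensive function with the help of cheap approximations, fitting a separate Gaussian process to each fidelity. Its guarantee concerns independent Gaussian process samples conditioned to be uniformly close, and it adds a term of order $\log(1/\xi)$ to the exploration parameter, where $\xi$ is the probability of the conditioning event. This term comes from a crude change of measure and looks removable. We show that it cannot be replaced by any smaller power of itself.

For the squared exponential and Matérn kernels, we construct finite domains with $\log(1/\xi)\asymp K$ on which the following holds with probability $1/2-o(1)$ under the algorithm's own prior. Single fidelity GP-UCB finds the maximiser in $K^{\varepsilon}$ queries. Without the extra term, MF-GP-UCB stays suboptimal for $\exp(\Omega(K^{1-\varepsilon}))$ queries. With any nondecreasing exploration schedule above a logarithmic floor, it needs $K^{2-\varepsilon}$ queries, which the published schedule nearly attains. The cause is selection bias between the fidelities. Recentring the confidence bands removes $\xi$ from the guarantees.

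## 1 Introduction

A common way to optimise an expensive function is to screen candidates with a cheap approximation and evaluate only the survivors. Hyper-parameters are screened on subsets of the data, and control policies in simulation. Kandasamy et al. (2019) formalised this practice as multi-fidelity bandit optimisation. Their algorithm, MF-GP-UCB, keeps one Gaussian process (GP) per fidelity, and each GP sees only the observations at its own fidelity.

Screening has a side effect. The expensive observations are taken at points already known to be good, but the GP fitted to them does not know this. It may explain the uniformly high values by a trend, and extrapolate that trend to points it has not seen.

The analysis of MF-GP-UCB covers all interactions between fidelities by adding $2\log(1/\xi)$ to the exploration parameter $\beta_t$. Here $\xi$ is the probability that independent GP samples satisfy the approximation bounds. The authors regard this dependence as mild, but it can be large. For $K$ independent arms and an approximation of small error $\zeta$, we have $\log(1/\xi)\approx K\log(1/\zeta)$, whereas the rest of $\beta_t$ is logarithmic in $K$. We determine how far the term can be reduced. **Our contributions** are:

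1. We show that $\log(1/\xi)$ cannot be replaced by $(\log(1/\xi))^{\alpha}$ for any $\alpha<1$. With such a choice, MF-GP-UCB can discard the optimum for an exponentially long time, although its model is correct.
2. On the same instances, we prove a nearly quadratic lower bound on the number of queries, simultaneously for all nondecreasing schedules above a logarithmic floor. The published schedule is nearly the best of these, and all are polynomially slower than ignoring the approximation.
3. We show that the loss is specific to the algorithm. Centring its bands at the exact posterior mean gives bounds free of $\xi$, for any number of fidelities and for both discrete and compact domains.

### Related Work

MF-GP-UCB extends GP-UCB (Srinivas et al., 2010). Multi-fidelity lower bounds are known for unstructured arms (Kandasamy et al., 2016; Poiani et al., 2024) and for smoothness classes (Fiegel et al., 2020; de Montbrun and Gerchinovitz, 2023). They do not concern GP confidence bands. Mikkola et al. (2023) and Dovonon and Zeitler (2023) observe that multi-fidelity methods can lose to single fidelity ones. Lu et al. (2026) criticise separate GPs as conservative and adopt an autoregressive model. We show that separate GPs can also be severely overconfident. We know of no earlier lower bound on the dependence on $\xi$.

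For GP-UCB on RKHS balls, Wang and Zhang (2023) and Xu (2026) prove that large exploration parameters are harmful. Lattimore (2023) shows that adaptive designs force wider frequentist confidence intervals. Our functions are instead drawn from the prior for which the algorithm was designed.

Several ingredients are known. Bias from ignoring an informative design is classical (Rubin, 1976), and is called preferential sampling in geostatistics (Diggle et al., 2010). We use an elementary case of the flat limit of GP regression (Barthelmé et al., 2023). The upper bound combines the argument of Kandasamy et al. (2019) with the concentration of truncated Gaussians (Brascamp and Lieb, 1976). Li and Laber (2025) use a constrained posterior in a similar way for bandits with concave rewards. Our main contribution is the lower bound.

Sections 2 and 3 recall the model and the algorithm. Section 4 describes the hard instance. Section 5 states the results, starting with an informal account, and Section 6 proves them.

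## 2 Problem Set Up

### 2.1 The Prior and the Regret

Under $\mathbb P_{\rm GP}$, the functions $f^{(1)},\dots,f^{(M)}$ are independent samples from $\mathcal{GP}(0,\kappa)$ on a domain $\mathcal X$. Given $\zeta^{(1)}>\dots>\zeta^{(M)}=0$, let
$$\mathcal A=\{\|f^{(M)}-f^{(m)}\|_\infty\le\zeta^{(m)}\text{ for all }m\},\qquad \xi=\mathbb P_{\rm GP}(\mathcal A)>0.$$
The multi-fidelity prior is $\mathbb P=\mathbb P_{\rm GP}(\,\cdot\mid\mathcal A)$.

A query to $f^{(m)}$ costs $\lambda^{(m)}$, which increases with $m$, and returns the value plus independent $\mathcal N(0,\eta^2)$ noise. Write $f_\star=\max f^{(M)}$. The simple regret $S(\Lambda)$ is the least value of $f_\star-f^{(M)}(x_t)$ among the fidelity $M$ queries made within capital $\Lambda$, and is $+\infty$ if there are none. We write $\Psi_n(A)$ for the maximum information gain from $n$ queries in $A$, with repetitions allowed, and $C_1=8/\log(1+\eta^{-2})$.

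### 2.2 Some Useful Properties of Gaussian Measures

We use three published facts about a centred Gaussian measure $G$.

- $G$ is log-concave, and so are its restrictions to convex sets and their marginals (Prékopa, 1973; Borell, 1974).
- Increasing the covariance cannot increase the measure of a symmetric convex set (Anderson, 1955).
- $G(A\cap B)\ge G(A)G(B)$ for closed symmetric convex sets $A,B$ (Royen, 2014). We call this the correlation inequality.

The first fact has a standard consequence.

**Lemma 1.** *Let $G$ be Gaussian, let $A$ be closed and convex with $G(A)>0$, and let $\ell$ be a continuous linear functional with $G$-variance $\sigma^2>0$. Under $G(\cdot\mid A)$, the probability that $\ell$ exceeds its conditional mean by $z\ge0$ is at most $e^{-z^2/2\sigma^2}$.*

*Proof.* We may take $G$ centred. Let $\psi=\mathbb E_G[\ell(f)f]$. Exponential tilting translates $G$, so
$$\mathbb E[e^{\lambda\ell}\mid A]=e^{\lambda^2\sigma^2/2}\,G(A-\lambda\psi)/G(A).$$
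The logarithm of the last ratio is concave in $\lambda$, and hence lies below its tangent $\lambda\,\mathbb E[\ell\mid A]$ at zero. Chernoff's bound completes the proof. ∎

## 3 A Review of MF-GP-UCB

Let $\mu^{(m)}_t$ and $\sigma^{(m)}_t$ be the ordinary GP posterior mean and standard deviation after $t$ steps, computed from the fidelity $m$ data alone. Define
$$\varphi^{(m)}_t=\mu^{(m)}_{t-1}+\beta_t^{1/2}\sigma^{(m)}_{t-1}+\zeta^{(m)},\qquad \varphi_t=\min_m\varphi_t^{(m)}.$$
MF-GP-UCB chooses $x_t\in\arg\max\varphi_t$. It queries the lowest fidelity $m<M$ with $\beta_t^{1/2}\sigma_{t-1}^{(m)}(x_t)\ge\gamma^{(m)}$, or fidelity $M$ if there is none. GP-UCB maximises $\varphi_t^{(M)}$ and always queries $f^{(M)}$.

For finite $\mathcal X$, Kandasamy et al. (2019) take
$$\beta_t=2\log\frac{M|\mathcal X|\pi^2t^2}{3\delta}+2\log\frac1\xi. \tag{1}$$
Their bound involves the last of the nested sets
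$$\mathcal G^{(m)}=\{x: f_\star-f^{(\ell)}(x)\le\zeta^{(\ell)}+3\gamma^{(\ell)}\text{ for all }\ell<m\}.$$
Let $n=\lfloor\Lambda/\lambda^{(M)}\rfloor$ and $\bar n=\lfloor\Lambda/\lambda^{(1)}\rfloor$. With probability $1-\delta$, it gives
$$S(\Lambda)\le\sqrt{2C_1\beta_{\bar n}\Psi_n(\mathcal G^{(M)})/n} \tag{2}$$
once $\Lambda$ exceeds a warm-up capital. For $M=2$, where we write $\zeta=\zeta^{(1)}$ and $\gamma=\gamma^{(1)}$, it suffices that
$$\Lambda\ge2|\mathcal X|\big(\lambda^{(2)}+\lambda^{(1)}\lceil\eta^2\beta_{\bar n}/\gamma^2\rceil\big).$$
Their discrete analysis also requires each arm to be tried at the lower fidelities first. Our lower bound holds with or without this rule.

We call the algorithm *recentred* when each $\mu_t^{(m)}(x)$ is replaced by the $\mathbb P$-expectation of $f^{(m)}(x)$ given the observations at all fidelities. The widths $\sigma_t^{(m)}$ are unchanged.

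## 4 A Hard Instance

Let $\kappa(x,x')=k(\|x-x'\|)$ be the squared exponential (SE) kernel or a Matérn kernel with $\nu>2$, with unit variance. After rescaling the inputs, $k(z)=1-z^2/2+O(z^4)$.

The domain is the point set below, shrunk by a factor $\rho=K^{-C_0}$ and translated into the unit cube. Here $C_0$ is a large constant. We measure function values in units of $\rho$, which does not affect the algorithms. We can therefore work with the unshrunk points and the kernel
$$\rho^{-2}k(\rho\|x-x'\|)=\rho^{-2}-\tfrac12\|x-x'\|^2+O(\rho^2\|x-x'\|^4). \tag{3}$$

Fix $\varepsilon\in(0,1/10]$ and define the constants
$$v=\sqrt{\varepsilon/10},\quad u=\sqrt{1-v^2},\quad \zeta=u-v,\quad (v',u')=\big(v+\tfrac v{20},\,u+\tfrac v{20}\big),\quad h=\sqrt{u'^2+v'^2}.$$
Then $0.89<\zeta<1$ and $1<h<1.01$. For large $K$, set
$$J=\lceil K^{v^2}\rceil,\quad s=\frac1{\sqrt{2\log K}},\quad s'=\frac{hs}v,\quad p=\frac1J,\quad a=\frac1{J\sqrt K},\quad R=K^{10},\quad \eta=\frac1{\log K}.$$
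Let $e_0,e^C_i,e^D_i,e^T_j$ be orthonormal vectors, for $i\le K$ and $j\le J$. There are two fidelities and the following arms.

| Arms | Number | Position |
|---|---|---|
| controls | $K$ | $s\,e^C_i$ |
| decoys | $K$ | $-a\,e_0+s\,e^D_i$ |
| targets | $J$ | $p\,e_0+s'e^T_j$ |
| guards | $K$ | $R\,e_0+e^D_i$ |
| base | $1$ | $R\,e_0$ |

To reach a prescribed size $N\in[4K,K^{25}]$, we add padding arms on the segment from $Re_0$ to $Re_0+e_1^D/K$. Controls, decoys and targets are *near* arms, and all others are *far* arms. We write a near arm as $x=p_xe_0+s_xe_x$, where $e_x$ is its own direction.

## 5 Theoretical Results

### 5.1 A Preview of the Argument

On this domain a GP sample is nearly affine. With probability about one half, its slope along $e_0$ is negative, so the far arms are very poor. They still affect the prior. A guard amplifies the direction of its decoy, so the constraint at the guard forces $f^{(1)}\approx f^{(2)}$ at the decoy. The controls have no guards, and their two values are almost independent.

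The best arms are targets with unremarkable $f^{(1)}$ values. Before reaching them, the algorithm promotes many decoys and controls with higher $f^{(1)}$ values. The promoted decoys also have high $f^{(2)}$ values, while the promoted controls do not.

The second fidelity GP attributes this difference to the small displacement $-ae_0$ between the two groups. It infers a slope of about $-\sqrt K$ along $e_0$, although its posterior standard deviation for that slope is about one. The unvisited targets lie in the direction $+e_0$, so they are discarded unless $\beta_t$ is nearly $K$. But if $\beta_t$ is that large, the algorithm must first query about $K$ controls about $K$ times each.

### 5.2 A Lower Bound for Discrete $\mathcal X$

Let $\tau$ be the first time an algorithm queries $f^{(2)}$ at a point with $f_\star-f^{(2)}(x)\le\varepsilon\zeta/300$. Until then, its regret exceeds a fixed fraction of the error of the cheap approximation.

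**Theorem 2.** *Let $\kappa$ be the SE kernel or a Matérn kernel with $\nu>2$, and fix $\varepsilon\in(0,1/10]$. For all large $K$ and every integer $N\in[4K,K^{25}]$, there is a two fidelity problem on $N$ points of $[0,1]^{3K}$ with*
$$\log(1/\xi)\asymp K,\qquad \zeta=K^{-\Theta(1)},\qquad \eta\asymp\zeta/\log K,$$
*on which the following hold together with $\mathbb P$-probability at least $1/2-o(1)$, however ties are broken.*

*(a) For every nondecreasing schedule with $\beta_1\ge50\log K$ and every threshold $0<\gamma\le\sqrt\varepsilon\,\zeta/700$, MF-GP-UCB has either $\tau=\infty$ or*
$$\beta_\tau>K^{1-\varepsilon}\qquad\text{and}\qquad \tau>K^{2-\varepsilon}.$$

*(b) GP-UCB queries the exact maximiser within $K^\varepsilon$ steps, provided $50\log K\le\beta_t\le K^3$ during those steps.*

The condition on $\gamma$ includes the choice $\gamma=\zeta\sqrt{\lambda^{(1)}/\lambda^{(2)}}$ discussed by Kandasamy et al. (2019) whenever the cost ratio is below a constant depending on $\varepsilon$. Some restriction is natural, since with $\gamma=\infty$ the algorithm never uses $f^{(1)}$. See also Remark 8.

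**Corollary 3.** *Fix $\alpha<1$, $\varepsilon<1-\alpha$, $\delta<1/2$ and the costs. Take $N=K^{25}$ and $\gamma=\sqrt\varepsilon\,\zeta/700$. Replace the last term of (1) by any nonnegative constant that is $O((\log(1/\xi))^\alpha)$. With probability at least $1/2-o(1)$, MF-GP-UCB then satisfies*
$$S(\Lambda)>\varepsilon\zeta/300\qquad\text{for all }\Lambda\le\lambda^{(1)}\exp(K^{1-\varepsilon}/5).$$
*In particular, the guarantee (2) fails for this schedule.*

Indeed, this schedule has $\beta_1\ge 50\log K$ and $\beta_t=4\log t+o(K^{1-\varepsilon})$, so Theorem 2(a) gives the display. On the other hand, $\Psi_n\le\frac N2\log(1+n/\eta^2)$. Thus (2) would give regret below $\varepsilon\zeta/300$ at a capital polynomial in $K$.

### 5.3 An Upper Bound for Discrete and Compact $\mathcal X$

For finite $\mathcal X$, put $\nu_t=|\mathcal X|$. For compact $\mathcal X\subset[0,r]^d$, we make the same assumption as Kandasamy et al. (2019): for constants $a_0\ge1$ and $b_0>0$,
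$$\mathbb P_{\rm GP}\Big(\sup_{[0,r]^d}|\partial_if|>z\Big)\le a_0e^{-(z/b_0)^2}\quad\text{for all }i\text{ and }z>0.$$
In this case put
$$L=b_0\sqrt{\log(2a_0d/\delta)},\qquad \gamma_0=\min\{1,\gamma^{(1)},\dots,\gamma^{(M-1)}\},\qquad \nu_t=2\lceil rdLt^2/\gamma_0\rceil^d+2.$$

**Theorem 4.** *Suppose $\kappa(x,x)\le1$. Run the recentred algorithm with $\beta_t=2\log(M\nu_t\pi^2t^2/3\delta)$. With $\mathbb P$-probability at least $1-\delta$, the following hold for every $n$, where $T_m$ counts the fidelity $m$ queries in the first $n$ steps.*

*(a) All fidelity $m$ queries lie in $\mathcal G^{(m)}$. For $m<M$, we have $T_m\le C_1\beta_n\Psi_{T_m}(\mathcal G^{(m)})/(2\gamma^{(m)})^2$.*

*(b) If $T_M\ge1$, the simple regret is at most*
$$\sqrt{C_1\beta_n\Psi_{T_M}(\mathcal G^{(M)})/T_M}+\pi^2/(6T_M).$$

*(c) If $\mathcal X$ is finite, the last term in (b) can be dropped. Each arm is queried at most $\lceil\eta^2\beta_n/(\gamma^{(m)})^2\rceil$ times at fidelity $m<M$. An arm with regret $\Delta>0$ is queried at most $\lceil4\eta^2\beta_n/\Delta^2\rceil$ times at fidelity $M$.*

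These are guarantees of the form (2) without $\xi$. Their cost is computational: for finite $\mathcal X$, the new centre is the mean of a Gaussian restricted to a polytope.

Part (c) uses only the validity of the confidence bands, so it also holds for MF-GP-UCB with schedule (1). We can now compare the methods on a single instance. Take $N=4K$, $\delta=K^{-25}$ and $\gamma=\sqrt\varepsilon\,\zeta/700$. With probability at least $1/2-o(1)$, Theorems 2 and 4 give the following.

| Method | Number of queries $\tau$ |
|---|---|
| GP-UCB | at most $K^\varepsilon$ |
| Recentred MF-GP-UCB | $O(K)$ |
| MF-GP-UCB with schedule (1) | between $K^{2-\varepsilon}$ and $O(K^2)$ |
| MF-GP-UCB with any schedule in Theorem 2(a) | more than $K^{2-\varepsilon}$ |
| MF-GP-UCB with the last term of (1) deleted | more than $\exp(K^{1-\varepsilon}/5)$ |

For fixed costs, the warm-up capital in (2) is $O(K^2)$ on this instance. Retuning the schedule can therefore save at most a factor $O(K^\varepsilon)$.

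## 6 Proofs

**Roadmap.** The proof of Theorem 2 uses three lemmas. They estimate $\xi$, describe a typical draw from the conditioned prior, and compute the posteriors used by the algorithms. Given these, the argument is deterministic. We prove the lemmas after the theorem, and prove Theorem 4 in Section 6.2.

### 6.1 Proof of Theorem 2

We use the units of Section 4. Asymptotic notation refers to $K\to\infty$ with $\varepsilon$ and the kernel fixed. It is uniform in $N$, the time, the schedule and the threshold.

**Lemma 5.** $\log(1/\xi)\asymp K$.

We draw a noise sequence in advance for every arm and fidelity, so that the next event does not depend on the algorithm.

**Lemma 6.** *With probability at least $1/2-o(1)$, there is a number $c$ with $|c|\le\sqrt{\log K}/\rho$ such that the functions $g_m=f^{(m)}-c$, $m=1,2$, satisfy the following.*

- *(E1) Near arms have $|g_m|\le1.05$. Far arms have $-R\log K\le g_m\le-R/K$.*
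- *(E2) Every decoy has $|g_2-g_1|\le v/100$. At least $K^{1-2.5v^2}$ decoys have $g_1\ge1.1v$.*
- *(E3) At least $K^{1-1.22v^2}$ controls have $g_1\ge1.1v$. At most $K/2$ controls have $g_1\ge0.99v$, and at most $K^{1-1.225v^2}$ of these have $g_2\ge v/2$.*
- *(E4) Some control $x^\circ$ has $g_2\ge u-v/1000$. Some target has $g_2\ge u'-v^2/200$.*
- *(E5) Every arm with $g_2\ge u'-v^2/25$ is a target with $g_1<1.09v$.*
- *(E6) At every arm and fidelity, all running averages of the noise have magnitude at most $(\log K)^{-1/4}$.*

Assume this event, and subtract $c$ from all observations, posterior means and upper confidence bounds. At a given fidelity, let $n_x$ be the number of observations at $x$ and let $y_x$ be their average. For observed near arms, define
$$w_x=(s_x^2+\eta^2/n_x)^{-1},\qquad W=\sum w_x,\qquad \bar y=\frac1W\sum w_xy_x .$$
Then $|y_x|\le1.1$ and $1\le w_x\le2\log K$. At controls and decoys, $w_x=(1+o(1))s^{-2}$. Put $\pi_x=w_x\eta^2/n_x$ if $n_x\ge1$, and $\pi_x=1$ otherwise.

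**Lemma 7.** *If $C_0$ is large enough, the GP posterior at one fidelity has the following properties.*

*(a) After a single observation, at any arm $x_1$, we have $\mu(x)=y_{x_1}+o(1)$ and $\sigma^2(x)=\|x-x_1\|^2+o(1)$.*

*(b) Suppose there is at least one near observation and exactly one far observation. Every far arm has $\mu\le-K^8$ and $\sigma\le2$. Every near arm satisfies*
$$\mu(x)=\begin{cases}y_x+o(1),&n_x\ge1,\\ \bar y+o(1),&n_x=0,\end{cases} \tag{4}$$
$$\sigma^2(x)=(s_x^{-2}+n_x/\eta^2)^{-1}+\pi_x^2/W+O(K^{-10}). \tag{5}$$

*(c) Suppose there is at least one near observation and no far observation. Then (4) holds at controls and decoys, and every unobserved near arm has $0.99s\le\sigma\le1$. Every unobserved target has*
$$\mu=\bar y+o(1)+(1+o(1))\,p\sum w_xp_x(y_x-\bar y). \tag{6}$$

**The structure of a run.** First consider the times with $\beta_t\le K^3$, which form an initial segment. Before any second fidelity query, $\varphi_t^{(2)}\ge6\sqrt{\log K}/\rho$ everywhere. By Lemma 7(a), the first two queries are therefore at one near arm and one far arm, in some order. Both are at fidelity 1.

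We claim that all later queries in this segment are at near arms. Suppose this holds before time $t\ge3$. Then Lemma 7(b) applies at fidelity 1, and Lemma 7(c) applies at fidelity 2 if there are data there. Since $\beta_t^{1/2}s\ge5$, we obtain two facts.

- **(F1)** Every near arm has $\varphi_t^{(1)}\ge g_1+\zeta-o(1)$. If it is unobserved at fidelity 1, then $\beta_t^{1/2}\sigma^{(1)}_{t-1}>4$.
- **(F2)** Every control or decoy has $\varphi_t^{(2)}\ge g_2-o(1)$. If it is unobserved at fidelity 2, then $\varphi_t^{(2)}>3$.

Apply both facts to $x^\circ$, using $g_1+\zeta\ge g_2$. This gives
$$\varphi_t(x_t)\ge\varphi_t(x^\circ)\ge u-v/500. \tag{7}$$
Every far arm has $\varphi^{(1)}_t\le-K^8+2K^{3/2}+\zeta<0$. Hence $x_t$ is near, which proves the claim.

Suppose the query at time $t$ is at fidelity 2. Then $\beta_t^{1/2}\sigma_{t-1}^{(1)}(x_t)<\gamma\le v/200$. By (F1), $x_t$ has been observed at fidelity 1, so (4) gives
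$$\varphi_t(x_t)\le g_1(x_t)+\zeta+v/150<3. \tag{8}$$
Combining (7) and (8), and recalling that $u-\zeta=v$, we find that
$$\text{every arm queried at fidelity 2 has }g_1\ge0.99v. \tag{9}$$

**Proof of part (a).** Suppose $t=\tau$ is finite, and put $\beta_*=K^{1-9.5v^2}>K^{1-\varepsilon}$. Since $\varepsilon\zeta/300\le v^2/30$, (E4) and (E5) show that $x_t$ is a target with $g_1(x_t)<1.09v$. By the definition of $\tau$, it has not been observed at fidelity 2. We distinguish three cases.

*Case 1: $\beta_t\le\beta_*$.* We show that this is impossible. By (8), $\varphi_t(x_t)\le\zeta+1.097v$. By (F1), each control or decoy with $g_1\ge1.1v$ has a larger value of $\varphi_t^{(1)}$. Since $x_t$ maximises $\varphi_t$, such an arm must have $\varphi^{(2)}_t\le\varphi_t(x_t)<3$. By (F2), all these arms have already been observed at fidelity 2.

Let $W_C,W_D,W_T$ be the total second fidelity weights of the controls, decoys and targets. Let $\bar y_C,\bar y_D,\bar y_T$ be their weighted means, with $\bar y_T=0$ if $W_T=0$. By (E2) and (E3),
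$$W_C,\,W_D\ge K^{1-2.5v^2},\qquad W_T\le2J\log K .$$
By (9), (E2) and (E6), we have $\bar y_D\ge0.97v$. By (9) and (E3), at most a fraction $K^{-0.005v^2}$ of the observed controls have $g_2\ge v/2$. The controls have asymptotically equal weights, so $\bar y_C\le v/2+o(1)$. Therefore
$$
\begin{aligned}
W_D(\bar y_D-\bar y)&=\frac{W_DW_C}{W}(\bar y_D-\bar y_C)+\frac{W_DW_T}{W}(\bar y_D-\bar y_T)\\
&\ge\frac{0.4v}{3}\min(W_C,W_D)-2.2W_T\;\ge\;\frac v{10}K^{1-2.5v^2}.
\end{aligned}
$$
The sum in (6) equals $pW_T(\bar y_T-\bar y)-aW_D(\bar y_D-\bar y)$. Also $p^2W_T=o(1)$ and $pa=(1+o(1))K^{-1/2-2v^2}$. Lemma 7(c) now gives
$$\varphi_t^{(2)}(x_t)\le2-\frac v{20}K^{1/2-4.5v^2}+K^{1/2-4.75v^2}<0,$$
which contradicts (7). Hence $\beta_\tau>\beta_*$.

*Case 2: $\beta_*<\beta_t\le K^3$.* By (9) and (E3), at least $K/2$ controls are unobserved at fidelity 2. Each has $\varphi_t^{(2)}>3$, so (8) forces $\varphi_t^{(1)}<3$ there. By (4), this implies $\beta_t^{1/2}\sigma_{t-1}^{(1)}\le4$. Equation (5) then gives $s^{-2}+n_x/\eta^2\ge\beta_t/17$, so each of these controls has at least $\eta^2\beta_t/20$ first fidelity observations. Thus
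$$t\ge K\eta^2\beta_*/40>K^{2-\varepsilon}.$$

*Case 3: $\beta_t>K^3$.* After any $n$ observations, the posterior precision in feature space is at most $1+n\rho^{-2}/\eta^2$ times the identity. Every posterior variance is therefore at least $(\rho^2+n/\eta^2)^{-1}$. A second fidelity query requires $\beta_t\,\sigma_{t-1}^{(1)}(x_t)^2<\gamma^2<1$. Hence $t>\eta^2(K^3-1)>K^2$.

**Proof of part (b).** As before, GP-UCB starts with one near arm and one far arm. Lemma 7(b) then applies to its observations of $f^{(2)}$, and shows inductively that it selects only near arms.

Up to the error in (5), an unobserved target has variance $s'^2+1/W$, while every other near arm has variance at most $s^2+1/W$. We have $s'\ge10s$ and $1/W\le s'^2+\eta^2$, so the standard deviations differ by at least $3s$. The exploration bonuses thus differ by at least $15$, whereas the means differ by at most $2.3$.

GP-UCB therefore visits every target within $J+2\le K^\varepsilon$ steps. By (E4) and (E5), the maximiser is a target. ∎

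**Remark 8 (Larger thresholds).** If the noise is lowered to $\eta=1/K$, the conclusion $\beta_\tau>K^{1-\varepsilon}$ holds for every $\gamma\le\zeta$. Indeed, (F1) still forces a promoted arm to have been observed at fidelity 1. Its first fidelity bonus is then at most $\beta_t^{1/2}\eta=o(1)$ while $\beta_t\le\beta_*$. So (8) and Case 1 are unchanged.

#### 6.1.1 Proof of Lemma 5

Call $\sum\alpha_xf(x)$ a *contrast* if $\sum\alpha_x=0$. By (3), the $\mathbb P_{\rm GP}$-covariance of two contrasts with bounded $\ell_1$ norms is
$$\Big\langle\sum\alpha_xx,\ \sum\alpha'_xx\Big\rangle+O(\rho^2R^4). \tag{10}$$

Let $F=f^{(2)}-f^{(1)}$, extended to the origin. The event $\mathcal A$ holds if each of the following has magnitude at most $\zeta/3$:

- $F(0)$ and $F(Re_0)-F(0)$;
- $F(x)-F(0)$ for each near arm;
- $F(x)-F(Re_0)$ for each far arm.

The first two conditions have probability $K^{-O(1)}$. The $O(K)$ conditions for near arms and guards each have probability bounded below by a constant. Each condition for a padding arm has probability at least $1-e^{-K}$. The correlation inequality gives $\xi\ge e^{-O(K)}$.

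Conversely, on $\mathcal A$ the $K$ differences $F(Re_0+e_i^D)-F(Re_0)$ lie in $[-2,2]$. By (10), their covariance matrix dominates the identity. Anderson's inequality gives $\xi\le\Pr(|Z|\le2)^K$, where $Z$ is standard normal. ∎

#### 6.1.2 Proof of Lemma 6

Unless a probability is specified, statements in this proof hold with probability $1-o(1)$. We use two observations repeatedly. First, $\mathcal A$ is convex and symmetric, so Lemma 1 applies under $\mathbb P$ with mean zero. Second, $(f^{(1)}+f^{(2)})/2$ is independent of $f^{(2)}-f^{(1)}$ under $\mathbb P_{\rm GP}$, so conditioning does not change its law.

**A decomposition.** Under $\mathbb P_{\rm GP}$, extend the controls to an infinite sequence using new orthogonal directions. Let $A_m$ be the $L^2$ limit of the averages of $f^{(m)}$ along this sequence. The controls are mutually equidistant, and each other arm is equidistant from all of them. Computing covariances therefore gives
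$$f^{(m)}(se_i^C)=A_m+z_{m,i}.$$
Here the $z_{m,i}$ are independent centred normals of variance $(1+o(1))s^2$. They are also independent of $A_1,A_2$ and of the values at all arms other than controls.

Likewise, the target values are $B_m+z'_{m,j}$, with $s'$ in place of $s$. By (10) and Lemma 1, $B_m-A_m=o(1)$ under $\mathbb P$.

Set $c=(A_1+A_2)/2$ and $D=A_2-A_1$. The variable $c$ is centred normal with variance at most $\rho^{-2}$, which gives the stated bound on it.

**The offset $D$ tends to zero.** Let $q(y)=\mathbb P_{\rm GP}(|y+z_{2,1}-z_{1,1}|\le\zeta)$. Under $\mathbb P$, the density of $D$ is proportional to $H(y)q(y)^K$, where $H$ is its density conditional on the constraints at the other arms. Both $H$ and $q$ are even and log-concave, hence nonincreasing in $|y|$.

For fixed $y\in(0,\zeta)$, we have $1-q(y)=K^{-(\zeta-y)^2/2+o(1)}$. So for fixed $\omega\in(0,\zeta/2)$ and large $K$, we have $q(\omega)-q(2\omega)\ge K^{-1/2}$. Since $\int q=2\zeta$,
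$$\mathbb P(|D|>2\omega)\le\frac{\zeta}{\omega\,q(\omega)}\Big(\frac{q(2\omega)}{q(\omega)}\Big)^{K-1}\longrightarrow0 .$$
Hence $g_m=z_{m,i}+o(1)$ at the controls and $g_m=z'_{m,j}+o(1)$ at the targets, uniformly.

**Upper bounds on counts.** By Lemma 1, the pair $(z_{1,i},z_{2,i})$ lies in a given half-plane at distance $b>0$ from the origin with probability at most $K^{-b^2+o(1)}$. For a target, the corresponding bound is $J^{-b^2/h^2+o(1)}$.

A union bound over a fine finite set of directions shows that $\|(g_1,g_2)\|\le1+o(1)$ at all controls and $\|(g_1,g_2)\|\le h+o(1)$ at all targets. Markov's inequality gives both upper bounds in (E3), because $0.99^2+0.5^2>1.23$.

**Lower bounds on counts.** Condition on $A_1,A_2$ and the values at all arms other than controls. Under $\mathbb P$, the pairs $(z_{1,i},z_{2,i})$ are then independent Gaussians restricted to the strip $|D+z_2-z_1|\le\zeta$. Restriction increases the probability of every subset of the strip.

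Fix $b\in\mathbb R^2$ with $|b_2-b_1|<\zeta$ and $\|b\|<1$. Since $D=o(1)$, binomial concentration puts the pairs $(g_1,g_2)$ of at least $K^{1-\|b\|^2-o(1)}$ controls in any fixed neighbourhood of $b$. If instead $\|b\|<h$, the same argument puts at least one target there.

Taking $b$ just to the right of $(1.1v,0)$ completes (E3). Taking $b=(1-\omega)(v,u)$ and $b=(1-\omega)(v',u')$, for small fixed $\omega>0$, gives (E4).

**The decoys.** By (10), each contrast
$$f^{(m)}(-ae_0+se_i^D)-A_m-s\big(f^{(m)}(Re_0+e_i^D)-f^{(m)}(Re_0)\big)$$
has $\mathbb P_{\rm GP}$-variance $(1+o(1))a^2$. By Lemma 1, these contrasts are all $o(1)$ simultaneously. Subtract the two fidelities and use the constraints at the guard and the base. At every decoy, this gives
$$|g_2-g_1|\le|D|+2s\zeta+o(1)=o(1).$$

The values of $\bar g=(g_1+g_2)/2$ at the decoys have their unconditioned law. They consist of a common $o(1)$ term plus independent normals of variance $(1+o(1))s^2/2$. Thus $|\bar g|\le0.72$ at all decoys. For fixed small $\omega$, at least $K^{1-2(1.1v+\omega)^2-o(1)}$ decoys have $\bar g\ge1.1v+\omega$. This proves (E2), since $2(1.1)^2<2.5$. It also completes the first half of (E1).

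**The far arms and the noise.** The variable $\bar g(Re_0)$ is centred normal with variance $(1+o(1))R^2/2$. At every far arm, $\bar g$ is within $\log K$ of this value, and $|g_m-\bar g|\le\zeta/2$. So the second half of (E1) has probability $1/2-o(1)$. A union bound shows that (E6) fails with probability at most
$$4N\sum_{n\ge1}e^{-n(\log K)^{3/2}/2}=o(1).$$

**The best arms.** At a control, $ug_2+vg_1\le1+o(1)$ and $g_1\ge g_2-\zeta$. Since $1+v\zeta=u(u+v)$, we get
$$g_2\le u+o(1)<u'-v^2/25.$$
Decoys and far arms are also below this level. At a target with $g_1\ge1.09v$,
$$g_2^2\le h^2-(1.09v)^2+o(1)=u'^2-0.0856v^2+o(1).$$
As $u'<1.01$, this gives $g_2<u'-v^2/25$, and proves (E5). ∎

#### 6.1.3 Proof of Lemma 7

**Reduction to an affine model.** Consider the model $f(x)=b+\langle\theta,x\rangle$, with $\theta\sim\mathcal N(0,I)$ and a flat prior on $b$. We first show that its posterior means and variances are within $K^{-10}$ of those in the lemma.

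Write the GP as $f(x)=\iota_xf(0)+G(x)$, where $\iota_x=k(\rho\|x\|)$. Then $G$ is independent of $f(0)$ and has covariance $\langle x,x'\rangle+O(\rho^2R^4)$. Index vectors and matrices by the distinct observed arms, and use the following notation:

- $\Sigma$ is the covariance matrix of $G$ plus $\operatorname{diag}(\eta^2/n_{x'})$;
- $\iota$ is the vector $(\iota_{x'})$;
- $\psi$ is the vector of covariances with $G(x)$;
- $Y$ is the vector of empirical means before $c$ is subtracted.

The Sherman–Morrison formula gives
$$\mu(x)+c=\psi^\top\Sigma^{-1}Y+\frac{(\iota_x-\psi^\top\Sigma^{-1}\iota)\,\iota^\top\Sigma^{-1}Y}{\rho^2+\iota^\top\Sigma^{-1}\iota},$$
$$\sigma^2(x)=\operatorname{Var}G(x)-\psi^\top\Sigma^{-1}\psi+\frac{(\iota_x-\psi^\top\Sigma^{-1}\iota)^2}{\rho^2+\iota^\top\Sigma^{-1}\iota}.$$
The affine model has the same formulae with $\rho=0$.

The observed arms include at most one far arm $x_F$. A combination $\sum\alpha_xx+\alpha_Fx_F$, with the sum over near arms, has norm at least
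$$\max\{s\|\alpha\|-|\alpha_F|,\ R|\alpha_F|-\|\alpha\|\}.$$
This follows by projecting orthogonally to $e_0$ and onto $e_0$, respectively. So the Gram matrix of the observed arms has least eigenvalue at least $s^2/9$.

All dimensions, matrix norms and reciprocal denominators above are therefore $K^{O(1)}$. The exponents do not depend on $C_0$ or on the counts $n_x$. Hence the variances and the coefficients of $Y$ differ between the two models by $\rho^2K^{O(1)}$. In the affine model these coefficients sum to one, and $\|Y\|\le K^{O(1)}/\rho$. The centred means thus differ by $\rho K^{O(1)}$. Choosing $C_0$ large completes the reduction.

In the affine model, one observation gives a constant mean and variance $\|x-x_1\|^2+\eta^2$. This proves (a).

**Near observations only.** Write $\theta_0=\langle\theta,e_0\rangle$. The directions $e_x$ are orthogonal, so $y_x=b+p_x\theta_0+\text{error}$, with independent errors of precision $w_x$. Let $\bar p=\sum w_xp_x/W$. We have
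$$\sum w_xp_x^2\le2(Jp^2+Ka^2)\log K=o(1). \tag{11}$$
Weighted regression gives $\theta_0$ the posterior precision and mean
$$Q=1+\sum w_x(p_x-\bar p)^2=1+o(1),\qquad \hat\theta_0=Q^{-1}\sum w_xp_x(y_x-\bar y).$$
Given $\theta_0$ and the data, the value at a near arm has mean
$$(1-\pi_x)y_x+\pi_x\big(\bar y+(p_x-\bar p)\theta_0\big), \tag{12}$$
where the first term is absent if $n_x=0$. Its conditional variance is the main term of (5). At observed arms, $\pi_x\le\eta^2/s^2=o(1)$.

Now $|\hat\theta_0|\le2.2\sum w_x|p_x|\le K$. By Cauchy–Schwarz and (11), $\bar p\,\hat\theta_0=o(1)$. Every nonzero $|p_x|$ is at least $a$, so (11) also gives $a\hat\theta_0=o(1)$. Substituting $\hat\theta_0$ in (12) proves the formulae for the means in (c).

An unobserved near arm has variance at least $s_x^2$. Its variance is at most $\|x-x'\|^2+\eta^2=o(1)$ for any observed $x'$. This completes (c).

**Adding one far observation.** Work under the posterior given the near data. Let $y_F$ be the far observation, and put $Z=y_F/R$. The variable $Z-\theta_0$ has mean $O(K/R)$ and standard deviation $O(1/R)$. The variance of $\theta_0$ is $1-o(1)$, and each near value has variance $O(1)$. By (E1) and (E6), the realised $Z$ satisfies $|Z|\le2\log K$, so it is within $O(K)$ of its predictive mean.

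Compare conditioning on $Z$ with conditioning on $\theta_0$ taking the same value. By the Gaussian conditioning formula, the resulting means at near arms differ by $O(K/R)$ and the variances by $O(1/R)$. Since $p\log K=o(1)$, equation (12) gives (4), and (5) follows too.

Finally, let $x$ be far. Given the near data, $f(x)-y_F$ has mean $O(K)$ and variance at most $2+\eta^2$. Conditioning on $Z$ changes this mean by $O(K)$ and cannot increase the variance. Hence $\mu(x)\le-R/K+O(K)\le-K^8$ and $\sigma(x)\le2$. This proves (b). ∎

### 6.2 Proof of Theorem 4

**Confidence bands.** Each query depends on the functions only through earlier observations. The likelihood of a history is therefore a product of Gaussian noise densities. So the posterior under $\mathbb P$ is the product of the $M$ ordinary GP posteriors, conditioned on the convex set $\mathcal A$.

By Lemma 1, given the history, $f^{(m)}(x)$ differs from its exact posterior mean by more than $\beta_t^{1/2}\sigma_{t-1}^{(m)}(x)$ with probability at most
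$$2e^{-\beta_t/2}=\frac{6\delta}{M\nu_t\pi^2t^2}.$$

For finite $\mathcal X$, a union bound shows that all bands hold with probability $1-\delta$. In this case put $\epsilon_t=0$.

For compact $\mathcal X$, put $\epsilon_t=\gamma_0/t^2$. Choose an $\ell_1$ net of $\mathcal X$ with radius $\epsilon_t/L$ and at most $\nu_t/2-1$ points. With probability $1-\delta/2$, the bands hold on this net and at $x_t$ for every $t$. The event that $f^{(M)}$ is $L$-Lipschitz in $\ell_1$ is closed, convex and symmetric, and has $\mathbb P_{\rm GP}$-probability at least $1-\delta/2$. By the correlation inequality, its $\mathbb P$-probability is no smaller.

In either case, with probability $1-\delta$, for all $t$ and $m$,
$$f_\star-\epsilon_t\le\varphi_t(x_t)\le f^{(m)}(x_t)+2\beta_t^{1/2}\sigma^{(m)}_{t-1}(x_t)+\zeta^{(m)}. \tag{13}$$

**Counting the queries.** If the query at time $t$ is above fidelity $\ell$, then $\beta_t^{1/2}\sigma_{t-1}^{(\ell)}(x_t)<\gamma^{(\ell)}$. By (13), every fidelity $m$ query therefore lies in $\mathcal G^{(m)}$. The variance bound of Srinivas et al. (2010, Lemmas 5.3 and 5.4) gives
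$$\sum\sigma^{(m)}_{t-1}(x_t)^2\le\tfrac14C_1\Psi_{T_m}(\mathcal G^{(m)}),$$
where the sum runs over the fidelity $m$ queries up to time $n$.

For $m<M$, each term is at least $(\gamma^{(m)})^2/\beta_n$, which proves (a). For $m=M$, sum (13) over these queries, apply Cauchy–Schwarz and use $\sum\epsilon_t\le\pi^2/6$. The least regret is at most the average, which proves (b).

An arm with $j\ge1$ observations has posterior variance strictly below $\eta^2/j$. The switching rule and (13), with $\epsilon_t=0$, then give (c). ∎

## 7 Conclusion

The term $\log(1/\xi)$ in the analysis of MF-GP-UCB is needed, up to an arbitrarily small loss in the exponent. A cheap fidelity can select a sample that misleads the GP at the expensive fidelity, even when the prior is correct. Widening the bands enough to prevent this costs nearly quadratically many queries on our instances. Recentring the bands removes the dependence on $\xi$.

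Our lower bound uses finite domains whose dimension grows with $K$. We have not determined whether the term is also needed on a cube of fixed dimension, or whether there is a closed form centre that gives the guarantees of Theorem 4.

## References

- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- S. Barthelmé, P.-O. Amblard, N. Tremblay and K. Usevich (2023). Gaussian process regression in the flat limit. *Annals of Statistics*.
- C. Borell (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*.
- H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*.
- É. de Montbrun and S. Gerchinovitz (2023). Certified multi-fidelity zeroth-order optimization. arXiv:2308.00978.
- P. J. Diggle, R. Menezes and T. Su (2010). Geostatistical inference under preferential sampling. *JRSS C*.
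- G. Dovonon and J. Zeitler (2023). Long-run behaviour of multi-fidelity Bayesian optimisation. arXiv:2312.12633.
- C. Fiegel, V. Gabillon and M. Valko (2020). Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*.
- K. Kandasamy, G. Dasarathy, J. Schneider and B. Póczos (2016). The multi-fidelity multi-armed bandit. *NeurIPS*.
- K. Kandasamy, G. Dasarathy, J. Oliva, J. Schneider and B. Póczos (2019). Multi-fidelity Gaussian process bandit optimisation. *JAIR*. arXiv:1603.06288.
- T. Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- K. Li and E. Laber (2025). Exploiting concavity information in Gaussian process contextual bandit optimization. arXiv:2503.10836.
- M. Lu, J. E. Aguilar Escamilla, H. Wang and Y. Lin (2026). A fused Gaussian process bandit framework for multi-fidelity Bayesian optimization. arXiv:2611.32092.
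- P. Mikkola, J. Martinelli, L. Filstroff and S. Kaski (2023). Multi-fidelity Bayesian optimization with unreliable information sources. *AISTATS*.
- R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli and M. Restelli (2024). Optimal multi-fidelity best-arm identification. arXiv:2406.03033.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*.
- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theoretical Statistics*.
- D. B. Rubin (1976). Inference and missing data. *Biometrika*.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- W. Wang and X. Zhang (2023). On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.
- Y. Xu (2026). Bellman-sufficient information complexity. arXiv:2606.11171.
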